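\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ax}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Note On The Cluster Size At Which\\ $k$-Means Stops Being Poor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every partition into $k$ clusters of at least $Ck^5$ elements each, with $C$ an absolute constant, can be placed on a line so that $k$-means returns it from every seeding. For clusters of equal size, the threshold at which this becomes possible is $k^{1+o(1)}$.
\end{abstract}

\section{Introduction}

In the terminology that goes back to Kleinberg \cite{Kleinberg}, a clustering function is $k$-rich if each partition into $k$ clusters is its output for some choice of distances. For randomized algorithms, Ackerman, Ben-David and Loker \cite{ABL} ask that each such partition can be made the output with probability arbitrarily close to $1$. They attribute this property to $k$-means with uniformly random seeds ($k$-means-random). K{\l}opotek \cite{Poverty} replied with an example: however $k\ge4$ pairs of points are placed on a line, some seeding misses the partition into these pairs.

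The example has two special features, the line and the pairs. We ask which one is responsible. Does the obstruction on the line survive when the clusters grow, and if not, at what size does it disappear?

Large clusters do not obviously help. For $k$ large clusters of equal size, each cluster receives a seed with probability only about $k!/k^k$. Moving the clusters far apart works for $k$-means++ but not for $k$-means-random \cite{KK}, because centres tend to stay in the cluster where they start (see also \cite{BMvL}). The closest positive results known to us are the theorems of Fleischer, Trushkin and Kieffer \cite{Fleischer,Trushkin,Kieffer}, by which a log-concave density has a unique locally optimal quantizer. They do not let us prescribe the masses of the cells, and their conclusion is lost under discretization. For instance, on $km$ equally spaced points ($k\ge3$) the algorithm can stop at the sizes $m+1,m,\dots,m,m-1$, however large $m$ is.

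We fix the algorithm as follows. Step 1 picks $k$ distinct data points as centres. Step 2 assigns each point to a nearest centre. Step 3 moves each centre to the mean of its cluster; the centre of an empty cluster stays in place. Steps 2 and 3 are repeated until no centre moves. We call a partition $\Gamma$ \emph{forcible} if it has the following property.

\begin{ax}
The objects can be placed at distinct points of the real line so that $k$-means returns $\Gamma$ from every seeding, however ties are resolved.
\end{ax}

So $k$-means-random returns a forcible partition with probability exactly $1$.

\begin{theorem}\label{th:general}
There is an absolute constant $C$ such that a partition into $k$ clusters is forcible whenever each cluster is a singleton or has at least $Ck^5$ elements.
\end{theorem}
\begin{proof}
Combine Lemma \ref{le:order}(a) with Lemma \ref{le:general}.
\end{proof}

Nothing is assumed about the ratios of the sizes. In particular, for fixed $k$, the requirement of \cite{ABL} is met on the line by all but an exponentially small fraction of the $k$-partitions of $n$ objects. For equal sizes we determine the exponent.

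\begin{theorem}\label{th:equal}
Let $\Gamma$ consist of $k$ clusters of $m\ge2$ elements each.
\begin{itemize}
\item[(a)] If $m<(k-4)/10$, then for every placement on the line some seeding never leads to $\Gamma$.
\item[(b)] For every $\epsilon>0$ there is $k_0$ such that $\Gamma$ is forcible if $k\ge k_0$ and $m\ge k^{1+\epsilon}$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemmas \ref{le:order}(b) and \ref{le:small} give (a). Lemmas \ref{le:order}(a) and \ref{le:equal} give (b).
\end{proof}

The best exponent in Theorem \ref{th:general} therefore lies between $1$ and $5$. We do not determine it, and we do not treat small clusters in higher dimensions.

For the lemmas, let $x_1<\dots<x_n$ be the data. A partition into $k$ intervals is given by \emph{cuts} $0=t_0<t_1<\dots<t_k=n$. Its $j$th cluster consists of the $x_i$ with $t_{j-1}<i\le t_j$, and the mean $c_j$ of this cluster is nondecreasing in both cuts. We call such a partition \emph{stable} if
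\begin{equation}\label{eq:stable}
2x_{t_j}\le c_j+c_{j+1}\le 2x_{t_j+1}\qquad(1\le j<k),
\end{equation}
and \emph{strictly stable} if all these inequalities are strict. The cuts of $\Gamma$ are denoted by $T_0,\dots,T_k$.

\begin{lemma}\label{le:order}
Fix a placement on the line.
\begin{itemize}
\item[(a)] If no partition other than $\Gamma$ is stable, then every run returns $\Gamma$.
\item[(b)] If a partition other than $\Gamma$ is strictly stable, then some seeding never leads to $\Gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Given in Section \ref{sec:order}.
\end{proof}

\begin{lemma}\label{le:general}
Under the hypothesis of Theorem \ref{th:general}, there is a placement in which no partition other than the given one is stable.
\end{lemma}
\begin{proof}
Given in Section \ref{sec:general}.
\end{proof}

\begin{lemma}\label{le:equal}
Under the hypothesis of Theorem \ref{th:equal}(b), there is a placement in which no partition other than $\Gamma$ is stable.
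\end{lemma}
\begin{proof}
Given in Section \ref{sec:equal}.
\end{proof}

\begin{lemma}\label{le:small}
Let all $k$ clusters of $\Gamma$ have between $2$ and $m$ elements. If in some placement no partition other than $\Gamma$ is strictly stable, then $k\le10m+4$.
\end{lemma}
\begin{proof}
Given in Section \ref{sec:small}.
\end{proof}

\section{Proof of Lemma \ref{le:order}}\label{sec:order}

It is a familiar fact of scalar quantization that the iteration preserves order. We verify it in the presence of ties and empty clusters.

The centres stay distinct and keep their order, so step 2 produces cuts $t_0\le\dots\le t_k$. Let two runs have centres $c\le c'$ coordinatewise. Assume that the first sends all tied points to the right, or that the second sends all tied points to the left. Then their cuts satisfy $t\le t'$.

After step 3 we have $c\le c'$ again. This is clear for an index $j$ at which both clusters are empty or both are nonempty. Suppose cluster $j$ is empty in the first run only. The points of cluster $j$ in the second run have indices above $t'_{j-1}\ge t_{j-1}=t_j$. The first run gave them to later centres, so they lie to the right of $c_j$. The remaining possibility is symmetric.

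(a) Take the run that starts from $x_1,\dots,x_k$ and sends ties to the right. Its first iteration moves no centre to the left. Comparing the run with itself one iteration later, we see that its centres and cuts never decrease. The last point of a cluster is not to the left of the cluster's mean, so it stays in that cluster at the next iteration. Hence no cluster becomes empty, and the run ends in a stable partition, which must be $\Gamma$.

The same holds for the run that starts from the $k$ rightmost points and sends ties to the left. Any other run, continued after it stops by repeating its last iteration, has its cuts between the cuts of these two. So it returns $\Gamma$.

(b) Only partitions into intervals are ever returned, so assume that $\Gamma$ is one. A strictly stable partition with cuts $t'\ne T$ gives a constant run without ties. All runs from the leftmost seeding have cuts $\le t'$, and all runs from the rightmost seeding have cuts $\ge t'$. At least one of $T\le t'$ and $T\ge t'$ is false. \qed

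\section{Proof of Lemma \ref{le:general}}\label{sec:general}

A point added sufficiently far to the right is, by \eqref{eq:stable}, a singleton in every stable partition with at least two clusters. The other clusters then form a stable partition of the old points. Singletons can therefore be added one at a time, and we may assume that the sizes are
\[
Ck^5\le m=N_1\le N_2\le\dots\le N_k ,\qquad T_l=N_1+\dots+N_l .
\]

We attach to each possible cut $t$ a line of slope $t$, so that the mean of a cluster is the abscissa at which the lines of its two cuts meet. The lines cut off almost equal areas from a convex polygon. With exactly equal areas this is the area construction from the theory of outer billiards \cite{Tab}, in which each chord touches the envelope at its midpoint. That is the continuous form of \eqref{eq:stable}. A slight variation of the area will overcome the rounding errors.

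Three large constants $\kappa,\Lambda,C$ are chosen in this order. The constants hidden in $O$, $\gtrsim$ and $\asymp$ are absolute. They may depend on $\kappa$ once it has been fixed, but never on $\Lambda$ or $C$.

\subsection{The placement}

Put $N_0=N_1$ and $N_{k+1}=N_k$. For $0\le l<k$ call the real interval $[T_l,T_{l+1}]$ \emph{band} $l$. For $t$ in band $l$ write
\[
s=t-T_l,\qquad M=N_l+s\le2N_{l+1}.
\]
Let $Z=\sqrt m/(\Lambda^3k)$ and $w_l=Z\sqrt{N_l}$. Let $\psi$ equal $-1$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear on $[1,2]$. Define a continuous function $Q$ on $[0,n]$ by
\[
Q(0)=1,\qquad Q'(t)=\kappa\,\psi(s/w_l)/M^2\quad\text{in band }l .
\]
Then $|Q(t)-Q(T_l)|\le\kappa s/(N_lM)$ in band $l$. In particular $|Q-1|\le\kappa k/m\le1/2$.

Starting from $\mu_0=0$, define $H_l>0$, $v_l$ and $\mu_{l+1}$ for $0\le l\le k$ by
\[
H_l^2\Big(\frac1{N_l}+\frac1{N_{l+1}}\Big)=Q(T_l),\qquad
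v_l=\mu_l+\frac{2H_l}{N_l},\qquad
\mu_{l+1}=v_l+\frac{2H_l}{N_{l+1}} .
\]
Note that $\sqrt{N_l}/2\le H_l\le2\sqrt{N_l}$. Let $K$ be a convex piecewise linear function with breakpoints $v_0,\dots,v_k$ and successive slopes $\tau_0,\dots,\tau_{k+1}$, where
\[
\tau_l=T_l-N_l/2,\qquad \tau_{l+1}=T_l+N_{l+1}/2\qquad(0\le l\le k).
\]
The chord of $K$ over $[\mu_l,\mu_{l+1}]$ has slope $T_l$, passes at height $H_l$ above the vertex at $v_l$, and cuts off area $Q(T_l)$.

Let $K_l$ be the maximum of the three affine pieces of $K$ with slopes $\tau_l,\tau_{l+1},\tau_{l+2}$. For $t$ in band $l$, define the line $\ell_t(y)=ty-S(t)$ by
\[
\int(\ell_t-K_l)_+\,dy=Q(t).
\]
At $t=T_l$ both adjacent bands give the chord just described. The concave function $\ell_t-K_l$ is positive on an interval $(\alpha(t),\beta(t))$, of length $\lambda$ and midpoint $z$. Let $A$ and $B$ be its absolute slopes at $\alpha$ and $\beta$; at a breakpoint either one-sided slope may be taken. We claim that
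\begin{equation}\label{eq:geom}
\lambda\asymp M^{-1/2},\qquad A\asymp M,\qquad B\gtrsim M .
\end{equation}
The slope of $\ell_t-K_l$ is $t-\tau_l\in[M/2,M]$ to the left of $v_l$, and it is at most $-N_{l+2}/2\le-M/4$ to the right of $v_{l+1}$. As the area is bounded, the parts of $(\alpha,\beta)$ outside $[v_l,v_{l+1}]$ have length $O(M^{-1/2})$. Also $v_{l+1}-v_l=O(N_{l+1}^{-1/2})$, so $\lambda=O(M^{-1/2})$. Concavity gives $Q\le\min(A,B)\lambda^2/2$ and $A\le M$, and \eqref{eq:geom} follows.

Within a band, $S$ is continuously differentiable and $\alpha,\beta$ are Lipschitz. Differentiating the area and the equations of the endpoints gives, almost everywhere,
\begin{equation}\label{eq:der}
S'=z-\frac{Q'}{\lambda},\qquad \alpha'=\frac{S'-\alpha}{A},\qquad \beta'=\frac{\beta-S'}{B}.
\end{equation}
Since $Q'/\lambda^2=O(\kappa/m)$, the point $S'$ lies in the middle third of $(\alpha,\beta)$. Hence $\alpha'\asymp M^{-3/2}$ and $0<\beta'=O(M^{-3/2})$. Moreover $Q''=O(\kappa/(w_lM^2))$, so $(Q'/\lambda)'=O(\kappa M^{-3/2}/w_l)$. As $w_l\ge C/\Lambda^3$, we obtain
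\[
S''\asymp M^{-3/2}.
\]
At each interior $T_l$ the derivative $Q'$ jumps down, so $S'$ jumps up. Thus $S$ is strictly convex on $[0,n]$. We place the objects at
\[
x_i=S(i)-S(i-1),\qquad 1\le i\le n .
\]

The functions $\alpha$ and $\beta$ increase strictly. In band $l$ they therefore satisfy
\[
\mu_l\le\alpha\le\mu_{l+1}\le\beta\le\mu_{l+2}.
\]
So $K_l=K$ around $[\alpha,\beta]$, and from now on we work with $f_t=\ell_t-K$.

Let $t$ be an integer in band $l$. Both $x_t$ (if $s>0$) and $x_{t+1}$ (if $s<N_{l+1}$) equal $z-Q'/\lambda+O(M^{-3/2})$, with a constant independent of $\kappa$. By \eqref{eq:geom} we can now fix $\kappa$ so that
\begin{align}
x_t-z(t)&=O(M^{-3/2})\ \text{ for } s>0, & x_t&>z(t)\ \text{ for } 0<s\le w_l,\label{eq:bias1}\\
x_{t+1}-z(t)&=O(M^{-3/2})\ \text{ for } s<N_{l+1}, & x_{t+1}&<z(t)\ \text{ for } 2w_l\le s<N_{l+1}.\label{eq:bias2}
\end{align}

The cluster with cuts $t<t'$ has mean $c=(S(t')-S(t))/(t'-t)$, which is the abscissa where $\ell_t$ and $\ell_{t'}$ meet. By convexity of $S$ we have $\alpha(t)<c<\beta(t')$. Consequently
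\begin{equation}\label{eq:sign}
K(c)-\ell_t(c),\qquad c-\beta(t),\qquad \alpha(t')-c\qquad\text{have the same sign.}
\end{equation}

\subsection{Chords close to those of $\Gamma$}

For $t$ in band $l$ we measure the displacement of the two ends of the chord by
\[
X=\tfrac12N_l(\alpha-\mu_l),\qquad Y=\tfrac12N_{l+1}(\beta-\mu_{l+1}).
\]
Both increase with $t$, starting from $0$. Call $t$ \emph{simple} if $\beta\le v_{l+1}$, that is, if $Y\le H_{l+1}$. The interval $(\alpha,\beta)$ must contain a breakpoint, so for simple $t$ the order is as follows.

\par\noindent\rule{\textwidth}{0.4pt}
{\footnotesize
\begin{verbatim}
 --- mu(l) --- alpha --- v(l) --- mu(l+1) --- beta --- v(l+1) ---
                 [------------- chord ----------]
\end{verbatim}
}
\par\noindent\rule{\textwidth}{0.4pt}

The region cut off is then a triangle, with $A=N_l/2+s$ and $B=N_{l+1}/2-s$. Its height is $A(v_l-\alpha)=B(\beta-v_l)$ and its area is $(A+B)(v_l-\alpha)(\beta-v_l)/2$. With $q=Q(t)/Q(T_l)=1+O(s/(N_lM))$, this gives
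\begin{equation}\label{eq:simple}
(H_l-X)(H_l+Y)=qH_l^2,\qquad
\frac AB=\frac{N_l}{N_{l+1}}\cdot\frac{H_l+Y}{H_l-X}.
\end{equation}
Equivalently, $H_l-X=H_l\sqrt{q/R}$ and $H_l+Y=H_l\sqrt{qR}$, where $R=(1+2s/N_l)/(1-2s/N_{l+1})$.

Call $t$ \emph{near} if $s\le N_l/(\Lambda k)$. If $t$ is near and simple, expanding the last formulas gives
\begin{equation}\label{eq:near}
X,\,Y=\Big(1+O\Big(\frac1{\Lambda k}\Big)\Big)H_l\,s\Big(\frac1{N_l}+\frac1{N_{l+1}}\Big)\asymp\frac s{\sqrt{N_l}} .
\end{equation}
This keeps $Y$ below $H_{l+1}/2$, so by continuity every near $t$ is simple. We shall use two consequences of \eqref{eq:near}.
\begin{itemize}
\item At the largest near $t$ we have $X,Y\gtrsim\Lambda^2Z$. Hence $X\le\Lambda Z$ implies that $t$ is near.
\item At $s=w_l$ and at $s=2w_l$ we have $X\asymp Z$.
\end{itemize}

Now suppose that the cuts $t_j$ are stable and differ from those of $\Gamma$. Below, a subscript $l$ on $\alpha,\beta,z,s,q,X,Y$ denotes the value at $t_l$, and
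\[
\delta_l=K(c_l)-\ell_{t_l}(c_l).
\]

\subsection{Case $t_j>T_j$ for some $j$}

Take the largest $\sigma\ge0$ such that $t_j>T_{j+\sigma}$ for some $j$, and increase the indices of the $t_j$ and $c_j$ by $\sigma$. Now $t_l\le T_{l+1}$ for every cut with $l<k$. Let $p$ be the first index with $t_p>T_p$. Raise $t_{p-1}$ to $T_{p-1}$. This can only increase $c_p$, so the left inequality of \eqref{eq:stable} still holds for $p\le l<k$. It reads
\begin{equation}\label{eq:up}
\alpha_l-c_l\le c_{l+1}-\beta_l+2(z_l-x_{t_l}).
\end{equation}

Since $\alpha_p>\mu_p=\beta_{p-1}$, \eqref{eq:sign} gives $\delta_p>0$. If $t_{l-1}>T_{l-1}$ and $\delta_l>0$, then $\alpha_l>\beta_{l-1}>\mu_l$, so $t_l>T_l$. This cannot continue up to $l=k$. Hence there is $r<k$ with
\[
\delta_p,\dots,\delta_r>0\ge\delta_{r+1}.
\]
For $p\le l\le r$ we have $T_l<t_l\le T_{l+1}$ and $\mu_l\le\beta_{l-1}<c_l<\alpha_l$. At $l=r$, \eqref{eq:up} gives $x_{t_r}<z_r$. So $s_r>w_r$ by \eqref{eq:bias1}, and
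\begin{equation}\label{eq:far}
X_r\gtrsim Z .
\end{equation}
We contradict this by bounding $\delta_l$ backwards from $r$, and then $X_l$ forwards from $p$.

Let $\bar A_l$ and $\bar B_l$ be the average absolute slopes of $f_{t_l}$ on $[c_l,\alpha_l]$ and, for $l<r$, on $[\beta_l,c_{l+1}]$. Then $\delta_l=\bar A_l(\alpha_l-c_l)$ and $\delta_{l+1}=\bar B_l(c_{l+1}-\beta_l)$. We have $\bar A_l\le M$ because $c_l\ge\mu_l$, and $\bar A_l,\bar B_l\gtrsim M$ by \eqref{eq:geom}. Thus $\theta_l=\bar A_l/\bar B_l=O(1)$, and \eqref{eq:up} with \eqref{eq:bias1} gives
\begin{equation}\label{eq:back}
\delta_r=O(m^{-1/2}),\qquad \delta_l\le\theta_l\delta_{l+1}+O(m^{-1/2})\quad(p\le l<r).
\end{equation}

We claim that $\theta_i\cdots\theta_{j-1}=O(k^2)$ whenever $p\le i<j\le r$. If $l<r$ and $c_l\ge v_l$, then $\alpha_l>v_l$, and hence $c_{l+1}>\beta_l>v_{l+1}$. In this situation
\[
\bar A_l=t_l-\tau_{l+1}\le N_{l+1}/2\le N_{l+2}/2\le\bar B_l ,
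\]
so $\theta_l\le1$. The indices therefore form three consecutive groups: those with $c_{l+1}<v_{l+1}$, then at most one further index, then indices with $\theta_l\le1$. It suffices to prove the claim when $i,\dots,j-1$ all belong to the first group.

For such $l$ the cut $t_l$ is simple, and \eqref{eq:simple} gives
\[
\theta_l=\frac{N_l}{N_{l+1}}\cdot\frac{q_l}{(1-X_l/H_l)^2}.
\]
Put $W=\sqrt{N_i}/(4k)$. For $l\ge i$ we have $W/H_l\le1/(2k)$ and $|q_l-1|H_l=O(m^{-1/2})\le W/(2k)$. By \eqref{eq:simple} again,
\[
(Y_l+W)\Big(1-\frac{X_l}{H_l}\Big)=X_l+W+(q_l-1)H_l-\frac{WX_l}{H_l}\ge\Big(1-\frac1{2k}\Big)(X_l+W).
\]
Therefore
\[
\theta_l\le(1+O(1/k))\,\frac{N_l}{N_{l+1}}\Big(\frac{Y_l+W}{X_l+W}\Big)^2 .
\]
Since $Y_l\le X_{l+1}$ and $Y_{j-1}\le H_j$, the product is at most
\[
O(1)\cdot\frac{N_i}{N_j}\cdot\frac{(H_j+W)^2}{W^2}=O(k^2).
\]
This proves the claim. By \eqref{eq:back}, $\delta_l=O(k^3m^{-1/2})$ for $p\le l\le r$.

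We go forwards from $X_{p-1}=0$. Let $p\le l\le r$ and suppose $X_{l-1}\le Z$. Then $t_{l-1}$ is near, so the absolute slope of $f_{t_{l-1}}$ beyond $\beta_{l-1}$ is at least $N_l/4$. Also $\bar A_l\gtrsim N_l$. Hence
\[
X_l-Y_{l-1}=\tfrac12N_l(\alpha_l-\beta_{l-1})=O(\delta_l),
\]
and \eqref{eq:near} gives $X_l\le(1+O(1/k))X_{l-1}+O(k^3m^{-1/2})$. Iterating,
\[
X_l=O(k^4m^{-1/2})=O(\Lambda^3/C)\,Z .
\]
For large $C$ this is at most $Z$, so the induction reaches $l=r$. There it contradicts \eqref{eq:far}.

\subsection{Case $t_j<T_j$ for some $j$}

Take the largest $\sigma\ge0$ such that $t_j<T_{j-\sigma}$ for some $j$, and decrease the indices of the $t_j$ and $c_j$ by $\sigma+1$. Now $t_l\ge T_l$ for every cut with $l\ge0$. Let $p\ge0$ be the first index with $t_p<T_{p+1}$. Lower $t_{p-1}$ to $T_p$. The right inequality of \eqref{eq:stable} still holds at the interior cuts with $l\ge p$. It reads
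\begin{equation}\label{eq:down}
c_l-\alpha_l\le\beta_l-c_{l+1}+2(x_{t_l+1}-z_l).
\end{equation}

Since $\alpha_p<\mu_{p+1}=\beta_{p-1}$, we have $\delta_p<0$. If $t_{l-1}<T_l$ and $\delta_l<0$, then $\alpha_l<\beta_{l-1}<\mu_{l+1}$, so $t_l<T_{l+1}$. The last cut equals $n$, so there is an interior cut $t_r$ with
\[
\delta_p,\dots,\delta_r<0\le\delta_{r+1}.
\]
For $p\le l\le r$ we have $T_l\le t_l<T_{l+1}$. At $l=r$, \eqref{eq:down} gives $x_{t_r+1}>z_r$. So $s_r<2w_r$ by \eqref{eq:bias2}, and $X_r=O(Z)$.

Put $U_l=\frac12N_l(c_l-\alpha_l)$ and $V_l=\frac12N_{l+1}(\beta_l-c_{l+1})$. These are positive for $l\le r$ and for $l<r$, respectively. From \eqref{eq:down}, \eqref{eq:bias2} and $N_l\le N_{l+1}$ we get
\[
U_r=O(m^{-1/2}),\qquad U_l\le V_l+O(m^{-1/2})\quad(p\le l<r).
\]
We show by downward induction that
\begin{equation}\label{eq:ind}
\tfrac12N_l(c_l-\mu_l)=X_l+U_l\le\Lambda Z\qquad(p\le l\le r).
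\end{equation}

This holds for $l=r$. Assume it from $r$ down to some $l>p$; in particular $t_l$ is near. Let $t$ be near in band $l-1$, with $\beta(t)>\alpha_l$. The lines $\ell_t$ and $\ell_{t_l}$ meet at an abscissa $c\in(\alpha_l,\beta(t))\subset[\mu_l,v_l]$. Since $K$ is affine there,
\begin{equation}\label{eq:ratio}
\frac{\beta(t)-c}{c-\alpha_l}=\frac{N_l/2+s_l}{N_l/2-(t-T_{l-1})}=1+O(1/k).
\end{equation}
The largest near $t$ has $Y\gtrsim\Lambda^2Z$. So \eqref{eq:ratio} applies to it and gives $\frac12N_l(c-\mu_l)\gtrsim\Lambda^2Z$. By \eqref{eq:ind} this $c$ exceeds $c_l$. Hence $t_{l-1}$ is smaller than this $t$, and it is near.

Now apply \eqref{eq:ratio} to $t=t_{l-1}$. It gives $V_{l-1}=(1+O(1/k))U_l$. Also $Y_{l-1}=X_l+U_l+V_{l-1}$. With \eqref{eq:near} we obtain
\begin{align*}
U_{l-1}&\le(1+O(1/k))\,U_l+O(m^{-1/2}),\\
X_{l-1}&\le(1+O(1/k))\,X_l+O(U_l).
\end{align*}
Iterating from $r$ yields $U_{l-1}=O(km^{-1/2})$ and $X_{l-1}=O(Z+k^2m^{-1/2})$. Both are $O(Z)$ with a constant independent of $\Lambda$, so \eqref{eq:ind} holds for $l-1$.

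On the other hand, $t_{p-1}=T_p$, so \eqref{eq:der} gives $c_p\ge S'(T_p+)\ge(\mu_p+\mu_{p+1})/2$. Therefore
\[
\tfrac12N_p(c_p-\mu_p)\ge H_p/2\ge\sqrt m/4>\Lambda Z ,
\]
contrary to \eqref{eq:ind}. Both cases are impossible, and the lemma follows. \qed

\section{Proof of Lemma \ref{le:equal}}\label{sec:equal}

Here we perturb equally spaced points. The displacement of the $j$th cut of a stable partition, viewed as a function of $j$, will move like a pendulum that starts upright while gravity slowly weakens. Once it has left the top, such a pendulum has too much energy ever to turn back. But the displacement of the last cut must be $0$.

Notation from Section \ref{sec:general} is no longer in force. Hidden constants may depend on $\epsilon$, and $k$ is large in terms of $\epsilon$. Put
\[
h=k^{-\epsilon/4},\qquad \gamma=h^2/k,\qquad \eta=\gamma h^2=k^{-1-\epsilon}\ge1/m .
\]
Let $P(u)=\sin^2\pi u$ and $a(u)=2h^2-\gamma u$, and let $\{u\}$ be the fractional part of $u$. Define
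\[
S(u)=\frac{u^2}2+a(u)P(u)+\frac2m\{u\}(1-\{u\}),\qquad
x_i=m\Big(S\Big(\frac im\Big)-S\Big(\frac{i-1}m\Big)\Big).
\]
On $[-1,k+1]$ we have $S''=1+O(h^2)$ between integers, and $S'$ jumps up at integers. So $S$ is strictly convex there, and $x_1<\dots<x_{km}$.

Consider a stable partition other than $\Gamma$. Write its cuts as $t_j=mu_j$, and put
\[
s_j=u_j-j,\qquad p_j=s_{j+1}-s_j,\qquad a_j=a(u_j)\in[h^2,2h^2].
\]
Then $s_0=s_k=0$, and $c_j$ is the difference quotient of $S$ over $[u_{j-1},u_j]$. Let $i$ be the first index with $p_i\ne0$. Let $r$ be the first index after $i$ with $p_ip_r\le0$. The sequence $s_i=0,s_{i+1},\dots,s_r$ is strictly monotone, and $s_r$ is a positive local maximum or a negative local minimum.

\subsection{Case $|s_r|\le1/4$}

Let $s_r>0$. Since $s_{r\pm1}\le s_r$, convexity gives
\[
c_r+c_{r+1}\le S(u_r+1)-S(u_r-1)=2u_r-2\gamma P(s_r).
\]
On $(u_r-1/m,u_r)$ we have $0<\{u\}\le1/4$, and hence $S'(u)\ge u-\gamma P(u)+1/m$. Averaging, and using $|P'|\le\pi$, we get
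\[
x_{t_r}\ge u_r-\gamma P(s_r)+(1/2-\pi\gamma)/m .
\]
This contradicts \eqref{eq:stable}.

If $s_r<0$, then $c_r+c_{r+1}\ge2u_r-2\gamma P(s_r)$. On $(u_r,u_r+1/m)$ we have $S'(u)\le u-\gamma P(u)-1/m$. So $x_{t_r+1}\le u_r-\gamma P(s_r)-(1/2-\pi\gamma)/m$, which again contradicts \eqref{eq:stable}.

\subsection{Case $|s_r|>1/4$}

\subsubsection{The recurrence}

Treating $a$ as a parameter, define
\begin{gather*}
g(s,p)=\frac{P(s+p)-P(s)}{1+p},\\
R_-(s,p,a)=\frac{1+p}2+a\big(g-P'(s)\big),\qquad
R_+(s,p,a)=\frac{1+p}2+a\big(P'(s+p)-g\big).
\end{gather*}
By periodicity $g$ is a difference quotient of $P$, so $|g|\le\pi$. The definition of $S$ gives, up to errors $O(1/m)$,
\begin{align*}
c_{j+1}&=u_j+\tfrac12(1+p_j)+a_jg(s_j,p_j)-\gamma P(s_{j+1}),\\
c_j&=u_j-\tfrac12(1+p_{j-1})+a_jg(s_{j-1},p_{j-1})-\gamma P(s_{j-1}),\\
x_{t_j},\ x_{t_j+1}&=u_j+a_jP'(s_j)-\gamma P(s_j).
\end{align*}
So \eqref{eq:stable} implies
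\begin{multline}\label{eq:rec}
R_-(s_j,p_j,a_j)-R_+(s_{j-1},p_{j-1},a_j)\\
=\gamma\big(P(s_{j+1})-2P(s_j)+P(s_{j-1})\big)+O(1/m).
\end{multline}
In particular $p_j-p_{j-1}=O(h^2)$ for all $1\le j<k$. If $|p_{j-1}|,|p_j|\le10h$, the right side of \eqref{eq:rec} is therefore $O(\eta)$, and
\begin{equation}\label{eq:pend}
p_j-p_{j-1}=4a_jP'(s_j)+O\big(h^2(|p_{j-1}|+|p_j|)+\eta\big).
\end{equation}

For small $p$ and $a$ define a map $F_a(s,p)=(s+p,\tilde p)$ by
\[
R_-(s+p,\tilde p,a)=R_+(s,p,a).
\]
Since $\partial_pR_-=1/2+O(a)$, the implicit function theorem gives a smooth small solution
\[
\tilde p=p+4aP'(s)+O(|ap|+a^2),
\]
periodic in $s$. Every $F_a$ fixes $(0,0)$. If $|p_{j-1}|,|p_j|\le10h$, then \eqref{eq:rec} says that
\begin{equation}\label{eq:pseudo}
(s_j,p_j)=F_{a_j}(s_{j-1},p_{j-1})+(0,O(\eta)).
\end{equation}

\subsubsection{An almost conserved energy}

Let $N=\lceil2+8/\epsilon\rceil$, so that $h^N\le\gamma/k$. We construct a function
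\begin{equation}\label{eq:E}
E(s,p,a)=\frac{p^2}2-4aP(s)+\sum_{3\le b+2d\le N}e_{bd}(s)\,p^ba^d
\end{equation}
with smooth $1$-periodic coefficients, such that $e_{0d}=O(P)$, $e_{1d}=O(\sqrt P)$, and
\begin{equation}\label{eq:cons}
E(F_a(s,p),a)-E(s,p,a)=O(h^N)
\end{equation}
for $|p|\le11h$ and $h^2\le a\le2h^2$. This is the classical formal interpolation of a nearly identical symplectic map by a Hamiltonian flow \cite{Moser,BG}. We include the argument because we need the form \eqref{eq:E}.

Work with formal power series in $p,a$ whose coefficients are smooth periodic functions of $s$, and with differential forms in $ds,dp$ over them. Give $p$ and $dp$ weight $1$, and give $a$ weight $2$. The operator $\Delta=F_a^*-1$ raises weight, so
\[
D=\log F_a^*=\Delta-\Delta^2/2+\Delta^3/3-\cdots
\]
is well defined. As the logarithm of an automorphism commuting with $d$, it is a derivation commuting with $d$. So it is the Lie derivative along a formal vector field $V=V_1\partial_s+V_2\partial_p$. The leading terms of $V_1$ and $V_2$ are $p$ and $4aP'(s)$. Both components vanish at the fixed point $s=p=0$.

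Let $L(s,p,a)$ be the integral over $[s,s+p+1]$ of the squared deviation of $u+aP'(u)$ from its mean on that interval. The deviations at the two ends are $-R_-$ and $R_+$. Hence, with $\omega=R_-^2\,ds$,
\[
dL=R_+^2\,d(s+p)-R_-^2\,ds=\Delta\omega .
\]
The function $L$ is periodic in $s$, so $D\omega=dG$ for the series $G=L-\Delta L/2+\Delta^2L/3-\cdots$. Put $\hat E=2(\omega(V)-G)$, and subtract its value at $s=p=0$. Cartan's formula gives
\[
d\hat E=-2\,\iota_Vd\omega=4R_-\,\partial_pR_-\cdot(V_1\,dp-V_2\,ds),
\]
where the factor $4R_-\partial_pR_-$ has leading term $1$.

It follows that $D\hat E=0$, and so $F_a^*\hat E=\hat E$. It also follows that $\hat E$ begins with $p^2/2-4aP(s)$, and that $\hat E$ and $d\hat E$ vanish at $s=p=0$. Thus $e_{0d}(0)=e_{0d}'(0)=e_{1d}(0)=0$, which gives the bounds on the coefficients. Let $E$ be the truncation of $\hat E$ at weight $N$. Taylor's theorem gives \eqref{eq:cons}.

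In the same range of $p$ and $a$, \eqref{eq:E} yields
\begin{gather}
E=p^2/2-4aP+O(h)(p^2+h^2P),\label{eq:Eval}\\
\partial_aE=-4P+O(|p|+h^2P),\qquad \partial_pE=O(|p|+h^2\sqrt P).\label{eq:Eder}
\end{gather}

\subsubsection{The energy increases}

The numbers $p_{r-1}$ and $p_r$ differ by $O(h^2)$ and $p_{r-1}p_r\le0$, so both are $O(h^2)$. Let $q\ge i$ be the least index such that $|p_j|\le10h$ for all $q\le j\le r$. Put
\[
E_j=E(s_j,p_j,a_j),\qquad J=|s_r-s_q|=\sum_{j=q}^{r-1}|p_j| .
\]
We have $E_q\ge0$ and $J\gtrsim1$. If $q=i$, this follows from $s_q=0$, \eqref{eq:Eval} and $|s_r|>1/4$. If $q>i$, then $|p_q|\ge9h$, so $E_q\ge0$ by \eqref{eq:Eval}. In that case $|p_j|$ needs $\gtrsim1/h$ steps to fall below $h$, which gives $J\gtrsim1$.

For $q<j\le r$ we pass from $E_{j-1}$ to $E_j$ in three stages.
\begin{enumerate}
\item Replace $a_{j-1}$ by $a_j=a_{j-1}-\gamma(1+p_{j-1})$. By \eqref{eq:Eder} this adds at least $\gamma\big(3P(s_{j-1})-O(|p_{j-1}|)\big)$.
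\item Apply $F_{a_j}$. By \eqref{eq:cons} the change is $O(\gamma/k)$.
\item Correct the second coordinate by $O(\eta)$, as in \eqref{eq:pseudo}. We have $\sqrt P\le P+|P'|$, and \eqref{eq:pend} gives $h^2|P'(s_j)|=O(|p_{j-1}|+|p_j|+\eta)$. So by \eqref{eq:Eder} the change is $O(\eta)\big(|p_{j-1}|+|p_j|+\eta+P(s_j)\big)$.
\end{enumerate}
Since $\eta=\gamma h^2\le1/k$ and $P(s_j)\le P(s_{j-1})+\pi|p_{j-1}|$, the three stages give
\[
E_j-E_{j-1}\ge\gamma\big(2P(s_{j-1})-O(|p_{j-1}|+|p_j|+1/k)\big).
\]
The points $s_q,\dots,s_r$ cross an interval of length $J\gtrsim1$ monotonically, in steps of at most $10h$. Hence
\[
\sum_{j=q}^{r-1}P(s_j)\ge\frac1{10h}\sum_{j=q}^{r-1}|p_j|P(s_j)
\ge\frac1{10h}\Big(\Big|\int_{s_q}^{s_r}P\Big|-O(hJ)\Big)\gtrsim\frac Jh .
\]
The error terms sum to $O(\gamma J)$. As $h$ is small and $E_q\ge0$, we conclude that $E_r\ge\gamma$.

At the turning point, however, $|p_{r-1}|+|p_r|=|p_r-p_{r-1}|$. So \eqref{eq:pend} gives $p_r^2=O(h^4P(s_r)+\eta^2)$. By \eqref{eq:Eval},
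\[
E_r\le p_r^2-3h^2P(s_r)\le O(\eta^2)<\gamma .
\]
This contradiction proves the lemma. \qed

\section{Proof of Lemma \ref{le:small}}\label{sec:small}

We may assume $k\ge6$. The cost of a partition is its sum of squared distances to the cluster means. We misplace one centre at a small increase in cost, and show that repairing this must lower the cost by an amount proportional to $k$.

If a partition into $k$ intervals is not strictly stable, some point next to a cut is at distance $\rho>0$ from its own mean and at distance $\rho'\le\rho$ from the mean across the cut. A \emph{move} transfers this point across the cut. Let the two clusters have $a\ge2$ and $b$ elements. Their means shift by $e=\rho/(a-1)$ and $e'=\rho'/(b+1)$, both at most $\rho$. By the usual transfer formula \cite{Hartigan}, the cost drops by
\begin{equation}\label{eq:drop}
\frac a{a-1}\rho^2-\frac b{b+1}\rho'^2=\rho^2-\rho'^2+\rho e+\rho'e'\ge\rho(e+e')>0 .
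\end{equation}
Repeated moves therefore end in a strictly stable partition. By hypothesis it is $\Gamma$, so $\Gamma$ is strictly stable.

Let $\mu_1<\dots<\mu_k$ be the means of $\Gamma$, and let $d=\mu_{j+1}-\mu_j$ be the smallest difference of consecutive means. Reflecting the line if necessary, assume $j\le k/2$. Merge clusters $j$ and $j+1$, and split off the last point as a cluster of its own.

\par\noindent\rule{\textwidth}{0.4pt}
{\footnotesize
\begin{verbatim}
                  j       j+1      j+2            k
 target:  ...  [o o o]  [o o o]  [o o o]  ...  [o o   o]
 start:   ...  [o o o    o o o]  [o o o]  ...  [o o] [o]
\end{verbatim}
}
\par\noindent\rule{\textwidth}{0.4pt}

The cost now exceeds that of $\Gamma$ by at most $md^2/2$. Make moves until $\Gamma$ is reached.

The inequalities $T_i\le t_i\le T_{i+1}$ for $0\le i<k$ hold at the start. While they hold, $c_i\ge\mu_i$ for $i\le k$ and $c_i\le\mu_{i+1}$ for $i<k$. They are also preserved by each move. If $t_i=T_i$, then $c_i+c_{i+1}\ge\mu_i+\mu_{i+1}>2x_{t_i}$, so this cut cannot decrease. If $t_i=T_{i+1}$, then $i\le k-2$ and $c_i+c_{i+1}\le\mu_{i+1}+\mu_{i+2}<2x_{t_i+1}$, so it cannot increase.

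For $j<i\le k-2$ the mean $c_i$ starts at $\mu_{i+1}$ and ends at $\mu_i$. On $[\mu_i,\mu_{i+1}]$ put
\[
\phi_i(y)=\min(y-\mu_i,\ \mu_{i+1}-y),\qquad\text{so that}\quad \int\phi_i\ge d^2/4 .
\]
We always have $c_{i-1}\le\mu_i$ and $c_{i+1}\ge\mu_{i+1}$. So before any move involving cluster $i$ we have $\phi_i(c_i)\le\rho+\rho'\le2\rho$. The move shifts $c_i$ by at most $\rho$. The integral of $\phi_i$ over the segment swept by $c_i$ is therefore at most $\frac52\rho$ times the length of that segment.

Summing over all moves and using \eqref{eq:drop}, each of these $k-2-j$ indices accounts for a drop in cost of at least $\frac25\cdot\frac{d^2}4$. Hence
\[
\Big(\frac k2-2\Big)\frac{d^2}{10}\le\frac{md^2}2 ,
\]
that is, $k\le10m+4$. \qed

\end{document}
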